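# Implied Clauses Provably Speed Up SLS on Dense Hidden-Solution Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The procedure `Alfa` of Wörz and Lorenz adds random implied clauses to a formula and passes the result to a stochastic local search (SLS) solver. We prove that this technique can reduce the runtime on random formulas from exponential to nearly linear. The solver is `probSAT` with a polynomial break function of fixed exponent. The instances are random $k$-CNFs with $n$ variables, about $m\le n^k$ clauses and a hidden solution. The hiding distribution is symmetric and gives positive probability to clauses with exactly one true literal.

Suppose that this distribution is $(r-1)$-wise but not $r$-wise uniform, where $r\ge3$. For $m\ge n^{1+\varepsilon}$, the solver needs $e^{\Omega(n)}$ flips. For $m\ge n^{r/2+\varepsilon}$, we generate $O(m)$ implied clauses of bounded width, without knowing the solution, after which $O(n\log n)$ flips suffice. This requires a sufficiently large constant exponent and one restart from the complemented assignment. Up to $\varepsilon$, the density is the one required by spectral algorithms. For the balanced 3-SAT distributions of Barthel et al. with $m\ge n^{3/2+\varepsilon}$, ternary resolvents sampled with repetition work for every exponent of at least 2. We also obtain random formulas on which `Alfa` gains exponentially from ordinary restarts and has a super-linear parallel speedup.

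## 1 Introduction

Adding implied clauses to a formula preserves its solutions but changes the landscape that an SLS solver explores. The solver `GapSAT` [17] exploits this, with its largest gains on formulas with a hidden solution. Wörz and Lorenz [20] abstracted the technique into the procedure `Alfa`: generate a random collection $L$ of clauses with $F\models L$, and run an SLS solver on $F\cup L$. They measured the resulting hardness distribution, conjectured that restarts are useful, and asked whether parallelization yields super-linear speedups.

Behind this work lies a more basic question. Can implied clauses that are cheap to find make a hard family of random formulas easy for local search, and if so, which clauses? We answer this question for hidden-solution formulas of polynomial density.

### 1.1 Our Contributions

All results concern `probSAT` with a polynomial break function of fixed exponent $c$, and the hiding distributions of Definition 1. Such a distribution has *complexity* $r$ if it is $(r-1)$-wise but not $r$-wise uniform.

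**Implied Clauses Yield Exponential Speedups.** Let $r\ge3$ and $m\ge n^{r/2+\varepsilon}$. For every $c$, the solver needs $e^{\Omega(n)}$ flips. This remains true after we add random resolvents of clauses sharing at most $r-2$ variables. Pairs sharing $r-1$ variables, in contrast, reduce the runtime to $O(n\log n)$ flips, given a large constant $c$ and one complementing restart (Theorem 13). If the distribution is non-deceptive, the resolvents themselves suffice, with repetitions. In general, we weaken clauses of $F$ by literals taken from these resolvents.

**Practical Exponents Suffice for 3-SAT.** For all balanced 3-SAT distributions of Barthel et al. [5] and $m\ge n^{3/2+\varepsilon}$, repeated ternary resolvents give the same upper bound for every $c\ge2$. On an explicit part of this family, the unmodified formulas require exponential time (Theorem 14).

**Restarts and Parallelization.** In the setting of the upper bounds of Theorem 13, suppose that clauses with only true literals occur. Then `Alfa` has expected runtime $e^{\Omega(n)}$ without restarts and $e^{o(n)}$ with ordinary restarts, and $e^{o(n)}$ processors achieve a speedup of $e^{\Omega(n)}$ (Theorem 15). For these formulas and our clause generators, this answers the question of [20] affirmatively.

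### 1.2 Related Work and Differentiation

The effect of added resolvents on SLS was studied experimentally in [2, 10, 17]. Wei and Selman [19] examined random walks and implied constraints on chain formulas. The analysis in [18] concerns the shape of the hardness distribution of `Alfa`. We know of no earlier proof of an exponential speedup from implied clauses on a standard random model. For the naive planted distribution, where $r=1$, the pure random walk fails at high density [1], while hill climbing succeeds from logarithmic density onwards [9].

The complexity $r$ is due to Feldman, Perkins and Vempala [14]. They recover the hidden solution from $\tilde O(n^{r/2})$ clauses by a spectral method and prove nearly matching lower bounds for statistical algorithms. See [11] for 3-SAT. Pairing overlapping clauses to expose a signal of lower degree is an established idea in this area [14, 15]. We do not lower the density at which these formulas become tractable. Our contribution is that an existing SLS solver reaches this density on an equivalent formula.

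Local dynamics also fall short of spectral methods in tensor PCA [6], where averaging repairs them [8, 12]. Those repairs change the algorithm, whereas we keep the flip rule and change the input. For the stochastic block model, Liu et al. [16] obtain weak recovery by Glauber dynamics through a theory of reversible chains. Our chain is not reversible. The main difficulty is that its initial overlap with the solution, of order $n^{-1/2}$, lies far below the error of the mean-field approximation. Lemma 10 overcomes this.

## 2 Preliminaries

A clause is an ordered tuple of literals over distinct variables. Formulas are multisets of clauses, and $\cup$ adds multiplicities. All parameters other than $n$ and $m$ are fixed, $0<\varepsilon<1$, and $m\le n^k$. We write *w.h.p.* for "with probability $1-o(1)$". The letters $K$ and $\kappa$ denote large and small positive constants that may change from line to line. The norm $\|\cdot\|$ is the Euclidean or spectral norm. We often use that a matrix whose absolute row and column sums are at most $K$ has norm at most $K$.

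Fix a hidden assignment $\alpha$. We encode an assignment by $x\in\{\pm1\}^n$, where $x_v=1$ if it agrees with $\alpha$ on $v$. Its *overlap* is $t=t(x):=\frac1n\sum_vx_v$. A clause on variables $v_1,\dots,v_w$ has the *pattern* $z\in\{\pm1\}^w$, where $z_i=-1$ if its $i$-th literal is true under $\alpha$. This literal is false under $x$ exactly if $x_{v_i}=z_i$. A pattern is *critical* if it has exactly one entry $-1$.

**Definition 1** (cf. [14]). A *hiding distribution* is a permutation-invariant distribution $Q$ on $\{\pm1\}^k$ that vanishes on $(1,\dots,1)$ and is positive on critical patterns. Put $a_j:=\mathbb E_Q[z_1\cdots z_j]$. The *complexity* of $Q$ is the least $r\ge1$ with $a_r\neq0$. A formula $F\sim\mathcal F(Q,n,m)$ consists of a $\mathrm{Poisson}(m)$ number of independent clauses, each with uniformly random distinct variables and a pattern drawn from $Q$.

**Definition 2** ([4]). Fix $b_0>0$ and $c\ge0$. The solver `probSAT` starts from a uniformly random assignment. In each step, it selects a violated clause uniformly and flips one of its variables $v$, chosen with probability proportional to $(b_0+\mathrm{break}(v))^{-c}$. Here, $\mathrm{break}(v)$ counts the clauses that become violated when $v$ is flipped.

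The case $c=0$ is Schöning's random walk. An *ordinary restart* draws a new uniform assignment, and a *complementing restart* replaces $x$ by $-x$. We use two terms for sequences of formulas.

- They are *hard* if, for some $\kappa>0$ and every schedule of such restarts, the solver succeeds within $e^{\kappa n}$ flips and restarts with probability at most $e^{-\kappa n}$.
- They are *easy* if, for every sufficiently large constant $K$, the solver with one complementing restart after $T=\lceil Kn\ln n\rceil$ flips succeeds within $2T$ flips w.h.p.

**Lemma 3.** *Suppose that a process with steps $\pm1$ moves up with conditional probability at least $\frac12+\xi$ whenever it is in an interval of length $\ell'$. Start it in the interval, at distance $\ell$ from the lower end. It exits at the lower end with probability at most $e^{-4\xi\ell}$. It stays inside for $\lceil\ell'/\xi\rceil$ steps with probability at most $e^{-\xi\ell'/2}$.*

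*Proof.* Up to the exit, $\big(\frac{1-2\xi}{1+2\xi}\big)^{\text{position}}$ is a supermartingale, which gives the first bound. The second is the Azuma–Hoeffding inequality. ∎

## 3 Design of the Implied Clauses

We resolve pairs of clauses that share exactly $s$ variables, where $1\le s<k$.

> **Algorithm 1** (the pool $\mathcal P$).
> 1. Give each clause of $F$ one of $\Gamma:=\lceil mn^{\varepsilon/2-s}\rceil$ colors, independently and uniformly.
> 2. Sort the clauses into buckets by their color and their first $s$ literals. Two buckets are *partners* if they differ only in the sign of the first literal.
> 3. If two partners contain exactly one clause each, and these clauses share no further variable, add their resolvent to $\mathcal P$.

A resolvent lists the $s-1$ shared literals, followed by the two *tails* of length $k-s$ in random order. Its *pair* consists of the first literal of each tail. For $k=3$ and $s=2$, the algorithm derives $B\vee C\vee D$ from $A\vee B\vee C$ and $\overline A\vee B\vee D$.

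> **Algorithm 2** (the clauses $L$). Draw $\lceil\beta m\rceil$ clauses independently in one of two ways.
> - *Plain:* take a uniform member of $\mathcal P$.
> - *Weakened:* take a uniform clause of $F$ and append the pairs of $J$ independent uniform members of $\mathcal P$, conditioned on all variables being distinct.

If there is nothing to draw, then $L=\emptyset$. In both variants $F\models L$. On our random formulas, the construction takes time $\tilde O(m)$ w.h.p.

The analysis uses only one property of $F\cup L$. A *profile* $\mu$ is a nonnegative, finitely supported function on patterns of length at least 2. A *weighting* gives each clause $C$ a weight $\omega_C\ge0$. Let $\mathcal C(z,i,v)$ be the set of clauses with pattern $z$ and $v_i=v$. Put $\Pi:=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$, and let $\bar y$ be the average of a vector $y$.

**Definition 4.** A sequence of weightings is *$\mu$-regular* if it uses only patterns in the support of $\mu$ and, for some $\eta=n^{-\Omega(1)}$, the following hold for all patterns $z$ and positions $i\ne j$.

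- **(R1)** For every $v$, the weight of $\mathcal C(z,i,v)$ is within $\eta$ of $\mu(z)$.
- **(R2)** For all vectors $y^l\in[-1,1]^n$, $l\ne i,j$, the matrix
$$M_{vu}:=\sum_{C\in\mathcal C(z,i,v),\ v_j=u}\omega_C\prod_{l\neq i,j}y^l_{v_l}$$
satisfies $\big\|M-\mu(z)\big(\prod_{l\ne i,j}\bar y^l\big)\Pi\big\|\le\eta$.

**Lemma 5.**

1. *The weighting that spreads weight $n\mu(z)$ evenly over the clauses of each pattern $z$ is $\mu$-regular. Regularity is preserved, with the corresponding profiles, under sums, under scaling by $\beta+O(n^{-\Omega(1)})$, and under deleting fixed positions while keeping at least two.*
2. *Let $\omega$ and $\omega'$ be $\mu$- and $\mu'$-regular, each of a single width. Then the weights $\omega_C\omega'_{C'}/n$ on the variable-disjoint concatenations $C\vee C'$ are $(\mu\otimes\mu')$-regular.*
3. *Consider a sum of independent terms, each empty or a single clause of a common weight $n^{-\Omega(1)}$. If its expectation is $\mu$-regular, then it is $\mu$-regular w.h.p.*

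The proof is in Appendix A. Define a distribution $\nu$ on the patterns of resolvents by
$$\nu(y,u,u')\ \propto\ \sum_{\xi=\pm1}Q(\xi,y,u)\,Q(-\xi,y,u'),\tag{1}$$
where $y$ is the shared part and $u,u'$ are the tails. In all our applications, the right side is not identically zero. Let $\nu_2$ be the marginal of $\nu$ on the pair.

**Lemma 6.** *Give each copy of a clause the weight $n/m$. If $m\ge n^{1+\varepsilon}$, then $F$ is $Q$-regular w.h.p. If $m\ge n^{(s+1)/2+\varepsilon}$, then $F\cup L$ is regular w.h.p. Its profile is $Q+\beta\nu$ in the plain variant and $Q+\beta\,Q\otimes\nu_2^{\otimes J}$ in the weakened variant.*

*Proof.* For $F$, condition on its size and apply parts 1 and 3 of Lemma 5.

By Poisson splitting, different pairs of partner buckets contribute independently to $\mathcal P$, and each contributes at most one clause. A bucket has expected size $O(n^{-\varepsilon/2})$. Hence the expected multiplicity of a clause in $\mathcal P$ depends only on its pattern and is proportional to (1), up to a factor $1+O(n^{-\varepsilon/2})$. Moreover,
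$$\mathbb E|\mathcal P|=\Theta\big(m^2/(\Gamma n^s)\big)=\Omega(n^{1+\varepsilon/2}).$$
By Lemma 5, the pool with weights $n/\mathbb E|\mathcal P|$ is $\nu$-regular w.h.p., and its pairs are $\nu_2$-regular.

Now condition on $F$ and $\mathcal P$. The expected weighting of $L$ is regular by parts 1 and 2, so $L$ is regular w.h.p. by part 3. Finally, add $F$. This last step needs no independence. ∎

## 4 Analysis of probSAT on Regular Formulas

In this section, the formula is fixed and $\mu$-regular, and each copy of a clause has weight $\omega=n^{-\Omega(1)}$. Enlarging $\eta$, we assume $\eta\ge\max\{\omega,1/n\}$. The profile is *admissible*: it contains a critical pattern and no all-ones pattern.

### 4.1 The Drift of the Overlap

Put $\Psi_i(h_1,\dots,h_w):=h_i^{-c}/\sum_jh_j^{-c}$. For $|t|<1$ and $\xi=\pm1$, define
$$\bar Y_{z,i}(t):=\mu(z)\prod_{j\ne i}\frac{1+z_jt}2,\qquad b_\xi(t):=\sum_{(z,i):\,z_i=-\xi}\bar Y_{z,i}(t),$$
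$$\psi_{z,i}(t):=\Psi_i\big(b_{z_1}(t),\dots,b_{z_w}(t)\big),\qquad \bar q_\xi(t):=\sum_{(z,i):\,z_i=\xi}\bar Y_{z,i}(t)\,\psi_{z,i}(t).$$
The functions $b_\xi$ and $\bar q_\xi$ are the typical break weight and flip rate of a variable with value $\xi$. Both are smooth and positive. The *energy* and the *drift* are
$$E(t):=\frac{1-t}2\bar q_-+\frac{1+t}2\bar q_+=\sum_z\mu(z)\prod_i\frac{1+z_it}2,\tag{2}$$
$$g(t):=\frac{1-t}2\bar q_--\frac{1+t}2\bar q_+=\sum_z\mu(z)\Big(\prod_i\frac{1+z_it}2\Big)\frac{j_z\rho-(w_z-j_z)}{j_z\rho+(w_z-j_z)}.\tag{3}$$
Here, $w_z$ is the length of $z$, $j_z$ is its number of entries $-1$, and $\rho:=(b_+/b_-)^c$. Differentiating (2) gives $b_+-b_-=-2E'$. We call $\mu$ *balanced* if $E'(0)=g(0)=0$.

We now define the corresponding quantities for the actual formula. Let $\chi_{C,i}(x)$ indicate that all literals of $C$ outside position $i$ are false, and put
$$Y^{z,i}_v:=\sum_{C\in\mathcal C(z,i,v)}\omega_C\chi_{C,i},\qquad h_v^\xi:=\omega b_0+\sum_{(z,i):\,z_i=-\xi}Y^{z,i}_v.$$
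Then $h_v^{x_v}=\omega(b_0+\mathrm{break}(v))$. So `probSAT` flips $v$ with probability proportional to
$$q_v(x):=\sum_{(z,i):\,z_i=x_v}\ \sum_{C\in\mathcal C(z,i,v)}\omega_C\,\chi_{C,i}\,\Psi_i\big(h^{z_1}_{v_1},\dots,h^{z_w}_{v_w}\big).$$

Put $D^{z,i}_v:=Y^{z,i}_v-\bar Y_{z,i}(t(x))$ and $d_v:=\max_{z,i}|D_v^{z,i}|$. For $u\ne v$, let $A_{vu}$ be the weight of the clauses containing both variables, and let $A_{vv}=0$. By regularity, $A$ is within $K\eta$ in norm of a constant multiple of $\Pi$. Its entries are at most $K\eta$, and its row sums are at most $K$.

**Lemma 7.** *Every assignment violates clauses of total weight $n(E(t)+O(\eta))$. For fixed $t_1<1$ and all $x$ with $|t|\le t_1$, we have*
$$|q_v(x)-\bar q_{x_v}(t)|\le K\big(\eta+d_v+(Ad)_v\big),\tag{4}$$
*and the next flip increases the overlap with probability $\frac12+\frac{g(t)}{2E(t)}+O(\eta)$.*

*Proof.* Apply (R2) with $y^l=(\mathbf 1+z_lx)/2$, and multiply the matrix by $(\mathbf 1+z_jx)/2$. This yields $\|D^{z,i}\|\le\eta\sqrt n$, so $\sum_vd_v\le K\eta n$. The violated weight is $\sum_z\sum_{v:\,x_v=z_1}Y_v^{z,1}$, which proves the first claim.

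The function $\Psi_i$ is bounded, and it is smooth near positive arguments. Therefore
$$\big|\Psi_i(h^{z_1}_{v_1},\dots,h^{z_w}_{v_w})-\psi_{z,i}(t)\big|\le K\Big(\eta+\sum_jd_{v_j}\Big).$$
Summing over the clauses gives (4). Summing (4) separately over the variables with $x_v=-1$ and with $x_v=1$ gives the last claim. ∎

**Lemma 8.** *If $c>0$, there is $t_1<1$ such that no assignment with $t_1\le t<1$ is a solution, and from each of them the next flip increases the overlap with probability at least $2/3$.*

*Proof.* Let $W:=\{v:x_v=-1\}$, and let $\mu_*>0$ be the value of $\mu$ on some critical pattern. Fix a small $\gamma>0$ and call $v$ *bad* if $(A\mathbf 1_W)_v>\gamma$. If $t_1$ is close enough to 1, the multiple of $\Pi$ contributes at most $\gamma/2$ to this entry. Hence there are at most $(K\eta/\gamma)^2|W|=o(|W|)$ bad variables. The clauses containing them have weight $o(|W|)$.

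Let $v$ not be bad. Consider the critical clauses whose $\alpha$-true literal belongs to $v$ and whose other variables avoid $W$. They have weight at least $\mu_*-\eta-\gamma\ge\mu_*/2$.

- If $v\notin W$, flipping $v$ breaks all of them, so $h_v^+\ge\mu_*/2$.
- If $v\in W$, all of them are violated. Every clause broken by flipping $v$ contains another variable of $W$, so $h_v^-\le2\gamma$.

The violated weight is thus $\Omega(|W|)$, and a fraction $1-o(1)$ of it avoids the bad variables. Each such clause meets $W$. It selects a variable outside $W$ with probability at most $w(4\gamma/\mu_*)^c$, which is below $1/4$ for small $\gamma$. ∎

### 4.2 Escaping from Overlap Zero

Lemma 7 does not determine the sign of the drift when $g(t)=O(\eta)$, and for balanced profiles the solver starts in this region. We show that the error term cannot hold it there. For this, we bound the fluctuations of the error term, and we leave its mean unknown.

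For $f\colon\{\pm1\}^n\to\mathbb R$, put $\partial_uf:=\frac12(f|_{x_u=1}-f|_{x_u=-1})$ and $\nabla f:=(\partial_uf)_u$. For a vector-valued function $B$, let $\partial B$ be the matrix $(\partial_uB_v)_{v,u}$. The following estimate is in the style of Bakry and Émery [3]. It is proved in Appendix B.

**Lemma 9.** *Let $X_\tau$ flip each variable $v$ in continuous time at a rate $q_v(x)\in(0,q_{\max}]$, and put $B_v:=-2x_vq_v$. Suppose that, for all $x$, $u$ and $y\in\mathbb R^n$,*
$$y^{\mathsf T}(\partial B)y\le\Lambda\|y\|^2\qquad\text{and}\qquad\sum_{v\ne u}(\partial_uB_v)^2/q_v\le\zeta.$$
*Then, for every $f$ and every fixed starting point,*
$$\operatorname{Var}f(X_\tau)\le4q_{\max}\,\max_x\|\nabla f(x)\|^2\int_0^\tau e^{(2\Lambda+\zeta)\sigma}\,d\sigma.$$

We also use two standard facts on martingales started at 0, with jumps bounded by $b$ and predictable quadratic variation $\langle M\rangle$. If $\langle M\rangle\le V$, Freedman's inequality gives $\Pr[\sup|M|\ge a]\le2e^{-a^2/(2V+2ab)}$. If $b\to0$ and the final value of $\langle M\rangle$ tends to a constant $V$, the final value of $M$ tends in distribution to $N(0,V)$ (see [13, Chapter 7]).

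**Lemma 10.** *Let $\mu$ be balanced with $g'(0)>0$, and put $\delta:=\eta^{1/8}$. Then w.h.p. `probSAT` reaches $|t|>\delta^2$ within $O(n\log n)$ flips.*

*Proof.* Let $X_\tau$ flip each $v$ at rate $q_v$. Its jump chain is `probSAT`. Put $\lambda:=2g'(0)$ and $S:=\ln n/(2\lambda)$, and let $\tau_*$ be the first time with $|t|>\delta^2$. The total rate is $O(n)$, so it suffices to show that $\tau_*\le S$ w.h.p.

By (2), (3) and balance, there are constants $q_0$ and $\gamma$ with
$$\bar q_\pm(0)=q_0>0,\qquad \bar q_\xi'(0)=-\xi\gamma,\qquad\lambda=2\gamma-2q_0.\tag{5}$$

**Step 1: W.h.p., $\max_vd_v\le\delta$ at all times before $\min\{\tau_*,S\}$.**

For each nonempty set $I$ of positions other than $i$, consider
$$Z_v:=\sum_{C\in\mathcal C(z,i,v)}\omega_C\prod_{j\in I}x_{v_j}.$$
Let $e_v$ be the maximum of $|Z_v|$ over $z$, $i$ and $I$. Before $\tau_*$, (R2) gives $\|e\|\le K\delta^2\sqrt n$. Expanding $\chi_{C,i}$ into monomials gives $d_v\le K(e_v+\delta^2)$. Hence (4) implies $|q_u-q_0|\le K(\delta^2+e_u+(Ae)_u)$. With $H:=A+A^2$, the drift of $Z_v$ is therefore
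$$-2\sum_C\omega_C\Big(\prod_{j\in I}x_{v_j}\Big)\sum_{j\in I}q_{v_j}=-2|I|q_0Z_v+O\big(\delta^2+(He)_v\big).$$

Flipping $u$ changes $Z_v$ by at most $2A_{vu}\le K\eta$, and $\sum_uA_{vu}^2\le K\eta$. By McDiarmid's and Freedman's inequalities, w.h.p. the initial values and the martingale parts of all $Z_v$ are bounded by $\delta^2=\eta^{1/4}$ up to time $S$. On this event, variation of constants gives, coordinatewise,
$$e(\tau)\le K\delta^2\mathbf 1+K\int_0^\tau He(\sigma)\,d\sigma.$$

Choose a constant $\ell$ with $\eta^\ell\le n^{-1/2}$. Since $H$ is nonnegative with bounded row sums, we can iterate this inequality $\ell$ times to obtain
$$\|e(\tau)\|_\infty\le(KS)^\ell\Big(\delta^2+\sup_{\sigma<\tau}\|H^\ell e(\sigma)\|_\infty\Big).$$
Write $H=h_0\Pi+\Delta$ with $h_0$ constant and $\|\Delta\|\le K\eta$. Then
$$H^\ell=\Delta^\ell+h_0\sum_{j<\ell}H^j\,\Pi\,\Delta^{\ell-1-j}.$$
As $\|\Pi y\|_\infty\le\|y\|/\sqrt n$, this yields $\|H^\ell e\|_\infty\le K\|e\|/\sqrt n\le K\delta^2$. Thus $\max_vd_v=O(\delta^2\log^\ell n)\le\delta$.

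**Step 2: A truncated chain.**

Choose a smooth function $\varphi$ that is the identity on $[-\delta,\delta]$ and satisfies $|\varphi|\le2\delta$, $0\le\varphi'\le1$ and $|\varphi''|\le K/\delta$. Put $\tilde t:=\varphi(t)$ and $\tilde D_v^{z,i}:=\varphi(D_v^{z,i})$. Define
$$\tilde h_v^\xi:=\omega b_0+b_\xi(\tilde t)+\sum_{(z,i):\,z_i=-\xi}\tilde D_v^{z,i},\qquad\Theta_{C,i}:=\Psi_i\big(\tilde h^{z_1}_{v_1},\dots,\tilde h^{z_w}_{v_w}\big)-\psi_{z,i}(\tilde t),$$
$$R_v^\xi:=\sum_{(z,i):\,z_i=\xi}\Big(\tilde D^{z,i}_v\,\psi_{z,i}(\tilde t)+\sum_{C\in\mathcal C(z,i,v)}\omega_C\chi_{C,i}\Theta_{C,i}\Big).$$
Let $\tilde X$ be the chain with rates $\tilde q_v:=\bar q_{x_v}(\tilde t)+R_v^{x_v}$. These rates are $q_0+O(\delta)$ everywhere. They equal $q_v$ whenever $|t|\le\delta$ and $\max_ud_u\le\delta$. The two chains can be coupled to agree until they leave this set. By Step 1, it remains to show, uniformly in the starting point, that
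$$\Pr\big[\,|t(\tilde X_\tau)|\le\delta\text{ for all }\tau\le S\,\big]=o(1).\tag{6}$$

**Step 3: The derivative of the truncated rates.**

Put $\hat A:=A+\Pi$. We have $\partial Y^{z,i}=\sum_{j\ne i}\frac{z_j}2M^{(j)}$, where $M^{(j)}$ is the matrix of (R2) for the positions $i,j$ and the vectors $y^l=(\mathbf 1+z_lx)/2$. Thus $\partial Y^{z,i}$ is within $K\eta$ in norm of $\bar Y_{z,i}'(t)\Pi$. It follows that
$$\|\partial D^{z,i}\|\le K\eta\qquad\text{and}\qquad|\partial_uD_v^{z,i}|\le K\hat A_{vu}.$$
By the mean value theorem, $\partial_u\tilde D_v=(\varphi'(D_v)+O(\eta/\delta))\,\partial_uD_v$. Hence $\|\partial\tilde D^{z,i}\|\le K\eta/\delta\le K\delta$, and the entrywise bound persists.

The term $\Theta_{C,i}$ is a fixed smooth function of $\tilde t$, of $\omega$, and of boundedly many values $\tilde D^{z',i'}_{v_j}$. All its arguments are $O(\delta)$, and it vanishes when all arguments except $\tilde t$ vanish. So $\Theta_{C,i}$ and its derivative in $\tilde t$ are $O(\delta)$, and
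$$\partial_u\Theta_{C,i}=\sum_{j,z',i'}k_{j,z',i'}\,\partial_u\tilde D^{z',i'}_{v_j}+O\Big(\delta\sum_j\hat A_{v_ju}\Big).$$
The coefficients $k_{j,z',i'}$ are constants that depend on $C$ only through its pattern.

Now apply the product rule $\partial_u(\chi\Theta)=\chi\,\partial_u\Theta+\Theta(x^u)\,\partial_u\chi$, where $x^u$ is $x$ with $u$ flipped. Treat $\tilde D\psi$ in the same way. This writes $\partial R^\xi$ as a sum of two kinds of terms:

- boundedly many products $N\,\partial\tilde D^{z',i'}$, where $|N|\le K(I+A)$ entrywise;
- a matrix bounded entrywise by $K\delta(\hat A+\hat A^2)$.

Consequently, $\|\partial R^\xi\|\le K\delta$ at every $x$.

Let $B_v:=-2x_v\tilde q_v$. We have $\partial_vB_v=-2q_0+O(\delta)$. For $u\ne v$, (5) gives
$$\partial_uB_v=\frac{2\gamma\varphi'(t)+O(\delta)}n-2x_v\,\partial_uR_v^{x_v}.$$
Therefore, at every $x$,
$$\big\|\partial B+2q_0I-2\gamma\varphi'(t)\,\Pi\big\|\le K\delta.\tag{7}$$
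In particular, Lemma 9 applies to $\tilde X$ with $\Lambda=\lambda+K\delta$ and $\zeta=K\delta^2$.

**Step 4: Anti-concentration.**

The drift of the overlap under $\tilde X$ is $\frac1n\sum_vB_v$. Write it as $-2q_0t+2\gamma\varphi(t)+\Phi(x)$. By (7), $\|\nabla\Phi\|\le K\delta/\sqrt n$. Since $\delta S\to0$, Lemma 9 gives
$$\operatorname{Var}\Phi(\tilde X_\tau)\le K\delta^2e^{2\lambda\tau}/n\qquad(\tau\le S).$$
Let $M$ be the martingale part of $t(\tilde X_\tau)$, and define
$$U:=\sqrt n\int_0^Se^{-\lambda\tau}\,dM_\tau,\qquad V:=\sqrt n\int_0^Se^{-\lambda\tau}\,\Phi(\tilde X_\tau)\,d\tau.$$
The standard deviation of $V$ is at most $K\delta S=o(1)$. The martingale defining $U$ has jumps of size at most $2/\sqrt n$ and predictable quadratic variation $2q_0/\lambda+o(1)$. So $U$ converges to a non-degenerate normal distribution along any sequence of starting points.

On the event in (6), the drift equals $\lambda t+\Phi$ throughout. As $e^{\lambda S}=\sqrt n$, we then have
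$$t(\tilde X_S)=\sqrt n\,t(\tilde X_0)+U+V,$$
and the left side has absolute value at most $\delta$. Outside an event of probability $o(1)$, this places $U$ in a deterministic interval of length $o(1)$. That has probability $o(1)$, which proves (6). ∎

### 4.3 The Sign of the Drift Determines the Runtime

**Theorem 11.** *Consider $\mu$-regular formulas with $\mu$ admissible.*

1. *If $g(0)=0>g'(0)$, they are hard.*
2. *If $c>0$ and $g>0$ on $[0,1)$, they are solved in $O(n)$ flips w.h.p., without restarts.*
3. *If $c>0$, $\mu$ is balanced, $g'(0)>0$, and $g>0$ on $(0,1)$, they are easy.*

*Proof.* We apply Lemma 3 to $nt/2$ or to its negative.

1. Choose $t_0\in(0,1)$ with $t\,g(t)<0$ for $0<|t|\le t_0$. By Lemma 7, there is no solution with $|t|\le t_0$. For $t_0/2\le|t|\le t_0$, a flip decreases $|t|$ with probability at least $\frac12+\kappa$. Each attempt to cross this band therefore succeeds with probability $e^{-\Omega(n)}$. A uniform assignment has $|t|>t_0/2$ with probability $e^{-\Omega(n)}$, and complementing preserves $|t|$. A union bound over the steps finishes the proof.

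2. By Lemmas 7 and 8, there is $t_0>0$ such that the overlap increases with probability at least $\frac12+\kappa$ on $[-t_0,1)$. The initial overlap exceeds $-t_0/2$ w.h.p., so Lemma 3 applies.

3. By Lemmas 7 and 8, there is $t_0>0$ such that $|t|$ increases with probability at least $\frac12+\kappa|t|$ on both $[\delta^2/4,1)$ and $[-t_0,-\delta^2/4]$. From an overlap $\theta\ge\delta^2/2$, the solver thus reaches $\min\{2\theta,1\}$ within $O(n)$ flips, except with probability $e^{-\Omega(\theta^2n)}\le e^{-\Omega(\sqrt n)}$. After $O(\log n)$ such stages, it has found $\alpha$.

   By Lemma 10, w.h.p. $|t|>\delta^2$ occurs within $O(n\log n)$ flips. If $t$ is then positive, the solver finishes before flip $T$. If it is negative, the overlap stays below $-\delta^2/2$ until flip $T$ or until some solution is found, except with probability $Te^{-\Omega(\sqrt n)}$. The complementing restart then gives $t\ge\delta^2/2$, and the doubling argument applies. ∎

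## 5 Implied Clauses Are Useful for Hidden-Solution Formulas

It remains to compute drifts. Write $E_\mu$ for the energy polynomial (2) of a profile $\mu$, and $E_w$ for the contribution of the patterns of length $w$. Suppose that $E_w'(0)=0$ for every $w$. Then $\rho(0)=1$, and the fraction in (3) equals $-\sum_iz_i/w_z$ at $t=0$. So $\mu$ is balanced. Differentiating (3), with $\rho'(0)=-2cE''(0)/b_+(0)$, gives
$$g'(0)=-\sum_w\Big(E_w(0)+\frac{E_w''(0)}w\Big)-\frac{4cE''(0)}{b_+(0)}\sum_z\frac{\mu(z)}{2^{w_z}}\cdot\frac{j_z(w_z-j_z)}{w_z^2}.\tag{8}$$

**Lemma 12.** *Let $\mu$ be admissible and balanced, with $E'(t)\le-\kappa t$ on $[0,1]$. For all sufficiently large $c$, we have $g'(0)>0$ and $g>0$ on $(0,1)$.*

*Proof.* All constants here are independent of $c$. From $b_+-b_-=-2E'$, we get $\rho\ge1+c\kappa_1t$. Let $w$ be the largest width. If $\rho\ge w$, every fraction in (3) is positive because $j_z\ge1$.

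Otherwise, $t\le1/2$ for large $c$. Regard the right side of (3) as a function of $(t,\rho)\in[0,\frac12]\times[1,w]$. It vanishes at $(0,1)$, and its derivative in $t$ is bounded. Its derivative in $\rho$ is at least some $\kappa_2>0$, owing to the critical pattern. Hence $g(t)\ge(c\kappa_1\kappa_2-K)t\ge t$. This second case includes all sufficiently small $t$. ∎

Call $Q$ *non-deceptive* if $E_Q'<0$ on $(0,1]$. For every $r\le k$, an example is given by $a_r=-1/\binom kr$ and $a_j=0$ for all other $j\ge1$. It has $E_Q(t)=2^{-k}(1-t^r)$.

**Theorem 13.** *Let $Q$ be a hiding distribution of complexity $r\ge3$, and let $F\sim\mathcal F(Q,n,m)$.*

1. *For every $c\ge0$ and $m\ge n^{1+\varepsilon}$, the formula $F$ is hard w.h.p. So is $F\cup L$ in the plain variant, for every $\beta>0$ and $s\le r-2$ with $m\ge n^{(s+1)/2+\varepsilon}$.*
2. *Let $m\ge n^{r/2+\varepsilon}$ and $s=r-1$, and let $Q$ be non-deceptive. For every sufficiently small $\beta>0$, there is $c_0$ such that, for each $c\ge c_0$, the formula $F\cup L$ in the plain variant is easy w.h.p.*
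3. *Let $m\ge n^{r/2+\varepsilon}$ and $s=r-1$. There are $J$, $\beta$ and $c_0$, depending only on $Q$, such that, for each $c\ge c_0$, the formula $F\cup L$ in the weakened variant is easy w.h.p. The clauses of $L$ are distinct w.h.p.*

*Proof.* By Lemma 6, all these formulas are regular w.h.p. Their profiles are admissible, since they contain $Q$ and consist of patterns satisfied by $\alpha$. We have $E_Q(t)=2^{-k}\sum_j\binom kja_jt^j$, so $E_Q'(0)=E_Q''(0)=0$.

Insert the expansion $Q(z)=2^{-k}\sum_Ia_{|I|}\prod_{i\in I}z_i$ into (1). A pair of index sets $I,I'$ survives the sum over $\xi$ with a positive sign if neither contains the first position, and with a negative sign if both do. All other pairs cancel. The resulting monomial has degree
$$|I|+|I'|-2\,|I\cap I'\cap\{1,\dots,s\}|.$$
Consider the pairs with a nonzero coefficient. If exactly one of the sets is nonempty, the degree is at least $r\ge3$. If both are nonempty, it is at least $2(r-s)$. Equality holds precisely if both have size $r$ and contain $\{1,\dots,s\}$, and then the coefficient is $-a_r^2$. Up to a positive factor, $E_\nu$ arises by replacing each monomial of degree $d$ with $t^d$. Thus
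$$E_\nu'(0)=0,\qquad E_\nu''(0)=0\ \text{ if }s\le r-2,\qquad E_\nu''(0)<0\ \text{ if }s=r-1.$$

1. In both cases, $\mu$ is balanced and (8) gives $g'(0)=-E(0)<0$. Apply Theorem 11.

2. The profile $Q+\beta\nu$ is balanced. On some interval $[0,t_1]$, we have $E_\nu'\le-\kappa t$ and $E_Q'\le0$. On $[t_1,1]$, the derivative $E_Q'$ is negative and bounded away from zero. So for small $\beta$, Lemma 12 and Theorem 11 apply.

3. The marginal of $Q$ on its first $r$ positions is $2^{-r}(1+a_rz_1\cdots z_r)$. By (1), $\nu_2(u,u')=(1-a_r^2uu')/4$. The profile is therefore balanced, and its energy is
$$E=E_Q\cdot f,\qquad f(t):=1+\beta\,4^{-J}(1-a_r^2t^2)^J.$$
Critical patterns make $E_Q'(1)$ negative. Hence there is $t_1<1$, depending only on $Q$, with $E'\le E_Q'\le-\kappa$ on $[t_1,1]$. On $[0,t_1]$, we have $E_Q'/E_Q\le Kt$, where $K$ depends only on $Q$.

   Choose $J>2k$ with $Ja_r^2\ge K+1$. Then choose $\beta$ with $f(t_1)\ge2$. On $[0,t_1]$, this gives $f'/f\le-Ja_r^2t$ and hence $E'/E\le-t$. Again, Lemma 12 and Theorem 11 apply.

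   Finally, by (R1), a random pair lies within a given bounded set of variables with probability $O(1/n)$. So some two clauses of $L$ have the same set of literals with probability $O(m^2n^{-J})=o(1)$. ∎

We turn to 3-SAT. The hiding distributions with $k=3$ and $a_1=0$ form the family of Barthel et al. [5]. For $p\in[0,\frac13]$, its member $Q_p$ gives each pattern with one, two or three true literals the probability
$$\pi_1=\frac{1-p}4,\qquad\pi_2=\frac p2,\qquad\pi_3=\frac{1-3p}4,$$
respectively.

**Theorem 14.** *Let $p\in[0,\frac13]$ and $F\sim\mathcal F(Q_p,n,m)$.*

1. *If $m\ge n^{1+\varepsilon}$ and $4cp(1+p)<3(1-2p)$, then $F$ is hard w.h.p.*
2. *Let $m\ge n^{3/2+\varepsilon}$ and $c\ge2$. In the plain variant with $s=2$ and a sufficiently large constant $\beta$, the 3-CNF $F\cup L$ is easy w.h.p. If $0<p<\frac13$, it is solved in $O(n)$ flips w.h.p., without restarts.*

Both parts apply for $p\le1/6$ and $2\le c\le2.5$. This range contains the exponents commonly used for 3-SAT.

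*Proof.* 1. We have $E(t)=\frac18(1-3pt^2-(1-3p)t^3)$ and $b_+(0)=\frac38$. By (8),
$$8g'(0)=-(1-2p)+\tfrac43cp(1+p)<0.$$
Apply Lemma 6 and Theorem 11.

2. First consider the profile $\nu$ alone. By (1), the masses of the resolvents with one, two and three true literals are proportional to
$$\pi_1^2+\pi_1\pi_2,\qquad\pi_1\pi_2+\pi_1\pi_3+\pi_2^2,\qquad\pi_2\pi_3.$$
These are in the ratio $1:(1-\theta):\theta$, where $\theta:=2p(1-3p)/(1-p^2)\in[0,\frac15]$. Put $u:=(1-t)/(1+t)\in(0,1]$. Then
$$\frac{b_+}{b_-}=\frac{1+2(1-\theta)u+3\theta u^2}{2u+(1-\theta)u^2},$$
and $g$ is a smooth positive multiple of
$$G:=\frac{\rho-2}{\rho+2}+(1-\theta)\,u\,\frac{2\rho-1}{2\rho+1}+\theta u^2.$$

If $u\le\frac12$, then $b_+/b_-\ge(1+1.6u)/(2u+u^2)\ge1.44$. Hence $\rho>2$ and $G>0$.

If $u\ge\frac12$, then
$$\frac{b_+}{b_-}=1+\frac{1-u^2+2\theta u(2u-1)}{2u+(1-\theta)u^2}\ \ge\ \frac{1+2u}{u(2+u)}\ \ge\ u^{-1/2}.$$
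The last step uses $(1+2u)^2-u(2+u)^2=1-u^3$. So $\rho\ge1/u$, and substituting this value gives
$$G\ge(1-\theta)\frac{(1-u)(2+u+2u^2)}{(1+2u)(2+u)}+\theta\,\frac{(1-u)^2+2u^3}{1+2u}.$$
For $\theta>0$, this proves $g>0$ on $[0,1)$. For $\theta=0$, the profile is balanced, $g'(0)>0$, and $g>0$ on $(0,1)$.

The actual profile is a multiple of $\nu+Q_p/\beta$. We have $b_-(1)=0$, and $b_+(1)$ is bounded away from zero. Hence there is $t_1<1$ with $\rho\ge3$, and thus $g>0$, on $[t_1,1)$ for all $\beta\ge1$. On $[0,t_1]$, the drift and its derivative converge uniformly to those of $\nu$ as $\beta\to\infty$. If $\theta=0$, the mixture is balanced for every $\beta$. The sign conditions therefore persist for large $\beta$, and Lemma 6 and Theorem 11 apply. ∎

**Remark.** The experiments in [17] attribute the benefit of a clause to its number of true literals. The clauses of $F$ have $3/2$ true literals on average, and the ternary resolvents have $(3+\theta)/2$, which supports this view for $0<p<\frac13$. For $p=0$, however, the averages coincide and the speedup is still exponential. There, it comes from the negative correlation between the two tails.

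## 6 Restarts and Parallelization Yield Exponential Gains

For a fixed formula $F$, let $X$ be the number of flips that `Alfa` makes without any restart. The randomness includes the choice of $L$. Let $X_T$ be the total number of flips when the whole procedure is started afresh every $T$ flips.

**Theorem 15.** *In the setting of part 2 or 3 of Theorem 13, assume $Q(-1,\dots,-1)>0$. There are $T=O(n\log n)$ and $N=e^{o(n)}$ such that, w.h.p. over $F$,*
$$\mathbb E[X]\ge e^{\Omega(n)},\qquad\mathbb E[X_T]\le e^{o(n)},\qquad\mathbb E\big[\min\{X^{(1)},\dots,X^{(N)}\}\big]=O(n\log n),$$
*where the $X^{(i)}$ are independent copies of $X$.*

*Proof.* W.h.p., $F$ is such that $F\cup L$ is regular with conditional probability $1-o(1)$. Since $\delta\to0$, the initial assignment has $t\ge\delta^2$ with some probability $\pi=e^{-o(n)}$. It has $t\le-\delta^2$ with the same probability.

In the first case, the proof of Theorem 11 shows that the solver finishes within $T$ flips w.h.p. Hence $\Pr[X\le T]\ge\pi/2$ and $\mathbb E[X_T]\le2T/\pi$.

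In the second case, the same doubling argument drives the overlap to $-t_0$ w.h.p. By Lemma 3, it then stays negative for $e^{\kappa n}$ flips w.h.p. The assumption on $Q$ makes $E$ positive on $[-1,0]$, so Lemma 7 excludes solutions with negative overlap. Thus $\mathbb E[X]\ge\frac\pi2e^{\kappa n}$.

For every $L$, each flip corrects a variable with probability at least $n^{-O(1)}$, because a violated clause contains an incorrect variable. At most $n$ consecutive corrections reach a solution, so $\mathbb E[X]\le e^{O(n\log n)}$. With $N:=1+\lceil2n^2/\pi\rceil$, we obtain
$$\mathbb E\big[\min_iX^{(i)}\big]\le T+(1-\pi/2)^{N-1}\,\mathbb E[X]=T+o(1).\qquad∎$$

## 7 Conclusion

On dense hidden-solution formulas, implied clauses can take `probSAT` from exponentially many flips to $O(n\log n)$. For $r\ge3$, the mechanism is that resolving two clauses with $r-1$ common variables turns a correlation among $r$ literals into a negative correlation between two. Local search can amplify the latter from a random start.

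Our proofs need polynomial density, so they do not cover the constant densities of [17, 20], and they do not address the lognormal conjecture of [20]. We also leave open whether the lower bounds extend to exponential break functions, and whether resolvents without repetition or weakening suffice at $n^{r/2+\varepsilon}$ clauses.

## A Proof of Lemma 5

**Part 1.** For the even weighting, (R1) is exact. The matrix $M$ has zero diagonal and off-diagonal entries $\mu(z)\prod_l\bar y^l/n+O(n^{-2})$, which gives (R2). Sums and scaling are immediate. To delete a position $l$, take $y^l=\mathbf 1$ and sum over $z_l$.

**Part 2.** First allow $C$ and $C'$ to share variables. If $i$ and $j$ belong to the first factor, then $M$ is the corresponding matrix of that factor times the scalar
$$\frac1n\sum_{C'}\omega'_{C'}\prod_ly^l_{v_l}=\mu'(z')\prod_l\bar y^l+O(\eta).$$
The second factor is symmetric, and (R1) follows in the same way.

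If $i$ and $j$ belong to different factors, then $M=\frac1nff'^{\mathsf T}$ for two vectors $f$ and $f'$. By (R2), each is within $\eta\sqrt n$ of the appropriate constant vector. This gives (R2).

The concatenations with a repeated variable have weight $O(1/n)$ in every row and column, by (R1). Removing them changes all estimates by $O(1/n)$.

**Part 3.** We pass from discrepancy to spectral norm, as in [7]. Let $\eta=n^{-\Omega(1)}$ bound both the common weight $\omega$ and the error of the expected weighting. Put $\zeta:=\eta^{1/5}$. By Bernstein's inequality, (R1) holds w.h.p. with error $2\zeta$.

We claim that w.h.p., for all nonempty sets $U,V$ of variables and all vectors $y^l$,
$$\big|\mathbf 1_U^{\mathsf T}(M-\mathbb EM)\mathbf 1_V\big|\le K\zeta\sqrt{|U||V|}.\tag{9}$$
By multilinearity, it suffices to consider $y^l\in\{\pm1\}^n$.

Suppose that $|U||V|\ge\zeta^2n^2$. The sum in (9) has variance at most $K\omega n$. By Bernstein's inequality, it deviates by more than $\zeta^2n$ with probability $e^{-\Omega(n/\zeta)}$. A union bound over the at most $2^{wn}$ choices applies.

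Now let $|U||V|<\zeta^2n^2$ and, by symmetry, $|U|\le|V|$. Let $W$ be the weight of the clauses of pattern $z$ with $v_i\in U$ and $v_j\in V$. For all vectors $y^l$, the left side of (9) is at most $W+\mathbb EW$. By (R2), $\mathbb EW\le K\zeta\sqrt{|U||V|}$. There are two cases.

- If $|U|\le\zeta^2|V|$, then (R1) gives $W\le K|U|\le K\zeta\sqrt{|U||V|}$.
- Otherwise, Chernoff's bound gives $\Pr\big[W\ge6K\zeta\sqrt{|U||V|}\big]\le2^{-\zeta^2|V|/\omega}$. There are at most $(n+1)^{2|V|}$ pairs for each value of $|V|$, and $\zeta^2/\omega\ge n^{\Omega(1)}$. So a union bound applies.

This proves (9). Finally, a nonnegative unit vector $f$ equals $\int_0^\infty\mathbf 1_{\{f>\sigma\}}\,d\sigma$. With its entries sorted decreasingly,
$$\int_0^\infty\sqrt{|\{f>\sigma\}|}\,d\sigma=\sum_if_i\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt{1+\ln n}.$$
Splitting vectors into positive and negative parts, (9) yields $\|M-\mathbb EM\|\le K\zeta\ln n=n^{-\Omega(1)}$. ∎

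## B Proof of Lemma 9

The generator is $\mathcal Lf=\sum_vB_v\,\partial_vf$. It satisfies
$$\mathcal L(f^2)-2f\mathcal Lf=4\sum_vq_v(\partial_vf)^2.$$
Let $P_\tau$ be the semigroup, and put $f_u:=\partial_uP_\tau f$. We use the product rule
$$\partial_u(hh')=h\,\partial_uh'+h'\,\partial_uh-2x_u\,\partial_uh\,\partial_uh',$$
together with $\partial_uf_v=\partial_vf_u$ and $\partial_uf_u=0$. This gives
$$\frac{d}{d\tau}f_u=\mathcal Lf_u+\sum_v(\partial_uB_v)f_v-2x_u\sum_{v\ne u}(\partial_uB_v)\,\partial_vf_u.$$
For $\Xi:=\sum_uf_u^2$, it follows that
$$\frac{d\Xi}{d\tau}\le\mathcal L\Xi-4\sum_{u,v}q_v(\partial_vf_u)^2+2\Lambda\Xi+4\sum_{u\ne v}\big|f_u\,\partial_uB_v\,\partial_vf_u\big|.$$
Each term of the last sum satisfies
$$4\big|f_u\,\partial_uB_v\,\partial_vf_u\big|\le4q_v(\partial_vf_u)^2+f_u^2(\partial_uB_v)^2/q_v.$$
Hence $d\Xi/d\tau\le\mathcal L\Xi+(2\Lambda+\zeta)\Xi$. By the maximum principle,
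$$\|\nabla P_\tau f\|^2\le e^{(2\Lambda+\zeta)\tau}\max_x\|\nabla f(x)\|^2.$$
Inserting this into the identity
$$P_\tau(f^2)-(P_\tau f)^2=\int_0^\tau P_{\tau-\sigma}\Big(4\sum_vq_v(\partial_vP_\sigma f)^2\Big)\,d\sigma$$
proves the lemma. ∎
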